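# Heavy Tails Make Independent Component Analysis Easier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples a polynomial-time algorithm needs for independent component analysis (ICA) with $d$ sources whose tails decay like $t^{-\alpha}$. With more than eight moments and nonzero kurtosis, the known answer is about $d^2$. For heavier tails, the right exponent was unknown. For every $\alpha>0$ and every invertible mixing matrix, we recover each column to accuracy $\varepsilon$ from $\tilde O(d^{\max(1,\alpha/4)}+d/\varepsilon^{\min(\alpha,2)})$ samples. In particular, a nearly linear number of samples suffices for power laws with infinite fourth moment. The exponent of $d$ is unconditionally optimal for $\alpha\le4$. For $\alpha>4$ we prove a matching lower bound for low-degree polynomials. The algorithm starts from the few observations that leave the thin shell on which the data concentrate, and refines them by averaging data truncated just outside that shell.

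## 1 Introduction

Independent component analysis is a basic model of unsupervised learning. We observe copies of $X=AS$, where $A\in\mathbb R^{d\times d}$ is invertible and the sources $S_1,\dots,S_d$ are independent. The goal is to recover the columns of $A$, which are identifiable when the sources are not Gaussian [Com94].

Polynomial-time algorithms have long been available under moment assumptions [FJK96, GVX14]. Auddy and Yuan [AY23] studied their sample complexity for sources with more than eight moments and nonzero kurtosis. In that setting order $d$ samples suffice statistically, while low-degree algorithms need about $d^2$.

Many standard source models, including Student, Pareto and stable laws, can have far fewer moments. Anderson, Goyal, Nandi and Rademacher [AGNR15] asked whether ICA remains efficiently solvable for such sources. They gave a polynomial-time algorithm assuming $1+\gamma$ moments, and another for orthogonal $A$ without moments. These results leave the sample complexity open: the first bound has degree $O(1/\gamma)$, which grows as the tails get heavier.

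**Extreme Observations.** Heavy tails make empirical averages unstable. They also produce observations in which one source is unusually large, and such an observation carries information about one column of $A$. It is not clear in advance which effect dominates.

> *How does the sample complexity of polynomial-time ICA depend on the tail index of the sources?*

We show that heavier tails help, and that **the exponent of the dimension is $\max(1,\alpha/4)$**. For $\alpha>4$, its optimality is in the low-degree model.

### 1.1 Contributions

Suppose that all tails are $O(t^{-\alpha})$, and call a source *heavy* if its tail is $\Theta(t^{-\alpha})$. The task is to recover the columns of all heavy sources. We prove the following.

- (See **Theorem 3.1**) An algorithm solves this task to accuracy $\varepsilon$ with $n=\tilde O(d^{\max(1,\alpha/4)}+d/\varepsilon^{\min(\alpha,2)})$ samples and $\tilde O(nd^2)$ time. It needs no assumption on densities, cumulants or the condition number of $A$.
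- (See **Proposition 4.1**) Every estimator needs $\Omega(d)$ samples, which matches the upper bound for $\alpha\le4$.
- (See **Theorem 4.2**) For $\alpha>4$, low-degree polynomials fail with $d^{\alpha/4-\eta}$ samples, even to detect one heavy source among Gaussian ones. For $\alpha\le8$ this holds for every symmetric heavy law of unit variance.

For example, Cauchy sources and Student sources with three degrees of freedom can be separated with $\tilde O(d)$ samples. With six degrees of freedom, $\tilde O(d^{3/2})$ samples suffice. We know of no earlier subquadratic guarantee for these laws. Our exponent meets that of [AY23] at $\alpha=8$. Beyond that point their algorithm needs fewer samples, provided the kurtoses are nonzero.

**Technical Contributions.** After whitening, the squared norm of an observation fluctuates on the scale $\tau^2$, where $\tau\approx\max(d^{1/\alpha},d^{1/4})$. A source value much larger than $\tau$ is therefore visible in norms and inner products. Each heavy source takes such a value about once in $\tau^\alpha$ observations, which explains the exponent.

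For $\alpha>2$ such an observation is a poor estimate. It has norm about $\sqrt d$ and is nearly orthogonal to the desired column. However, its error is small in the $\alpha$-norm, and this is the norm that governs large deviations of linear forms. The estimate can thus recognize new observations in which the same source is large. Averaging them gives a better estimate, which recognizes smaller values, and so on down the tail.

To control the averages in the $\alpha$-norm, we truncate the data to a ball whose squared radius exceeds the typical value by only $\tilde O(\tau^2)$. Truncation destroys independence, and we bound the resulting bias by a reflection argument.

### 1.2 Related Works

**Heavy-Tailed ICA.** Chen and Bickel [CB05] study consistency in fixed dimension. The algorithms of [AGNR15, AGNR17] use Gaussian damping, which preserves independence. Restriction to a ball is raised in [AGNR15] as an alternative that the authors could not exploit. Our whitening step is the scatter iteration of [KT91], and symmetrized scatter matrices were used for ICA in [TSO07]. Bi et al. [BGC+26] study linear sample complexity in a different model, with several environments.

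**Sparse and Extreme Structure.** Clustering observations by inner products comes from dictionary learning [AGM14, AAN17]. Thresholded iterations started from a data point appear in [QSW16] for finding a planted sparse vector. Clustering the directions of extreme observations is used in extreme value statistics [JW20]. The index $4$ is also the threshold below which the largest entries of a random matrix determine its top eigenvalues [ABP09].

**Deliberate Truncation.** Zampetakis and Zhou [ZZ25] discard data outside a bounded set for private estimation, apply vector concentration to what remains, and remove the bias with a truncated likelihood. We also truncate to obtain concentration, but have no likelihood with which to treat the bias.

**Low-Degree Lower Bounds.** We use the framework of [Hop18, KWB22] and the Hermite expansion for a hidden non-Gaussian direction from [MW21, DH24]. An exponent equal to a quarter of the number of matched moments also appears in the testing lower bounds of [DKLP25].

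## 2 Preliminaries

The concentration inequalities we use are stated in Appendix A.

### 2.1 Notation

We write $\|\cdot\|_q$ for the $q$-norm and $\|\cdot\|$ for the Euclidean or operator norm. The vector $v_{-i}$ is $v$ with coordinate $i$ set to zero. We write $\sin(v,w)$ for the sine of the angle between the lines through $v$ and $w$, which is a metric on lines. Running times count real arithmetic operations.

Constants $c,C>0$ depend only on the model parameters $\alpha,K$ defined below. For accuracy $\varepsilon$ and failure probability $\beta$, put
$$\ell=\lceil C_2\log(2d/(\varepsilon\beta))\rceil,\qquad L=\ell^{C_1},\qquad Z=Ld/(\varepsilon\beta).$$
We choose $C_1$ large, and then $C_2$ large. No other constant depends on these two, except those hidden in $\tilde O$, which suppresses powers of $\ell$.

We write $x\lesssim y$ if $x\le C\ell^Cy$. Thus $x\lesssim L^{-c}y$ implies $x\le y/\ell^2$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $Z^Ce^{-c\ell}$. All sample sizes and thresholds of the algorithm are at most $Z^C$. The choice of $C_2$ makes $(\log Z)/\ell$ as small a constant as we wish. Hence terms $e^{-c\ell}$ are negligible against these quantities, and all our union bounds cost at most $\beta$ in total.

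### 2.2 Heavy-Tailed Sources

Fix known constants $\alpha>0$ and $K\ge1$. Source $i$ is **heavy** if $\Pr[|S_i|>t]\ge t^{-\alpha}/K$ for all $t\ge1$.

**Assumption 2.1 (Statistical Assumptions).** We observe i.i.d. copies of $X=AS$, where $A$ is invertible and the sources are independent and satisfy the following.

- **(S1)** (Tail Decay) $\Pr[|S_j|>t]\le Kt^{-\alpha}$ for all $j$ and $t>0$.
- **(S2)** (Non-Degeneracy) $\Pr[|S_j-S_j'|\ge1]\ge1/K$ for all $j$, where $S'$ is an independent copy of $S$.
- **(S3)** (Infinite Variance Case) If $\alpha\le2$, all sources are heavy.

The source laws are unknown and may differ from one another. For $\alpha>2$, any number of sources may have lighter tails or be Gaussian. The scale of each source can be absorbed into $A$, so the assumptions only fix a normalization.

### 2.3 Symmetrization

We replace observations by differences of disjoint pairs. The new sources satisfy (S1) with constant $2^{\alpha+1}K$. Heavy sources remain heavy, because with $t_0=(2K)^{1/\alpha}$,
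$$\Pr[|S_i-S_i'|>t]\ge\tfrac12\Pr[|S_i|>t+t_0].$$
After enlarging $K$, we may therefore assume that every source is symmetric and that $\Pr[|S_j|\ge1]\ge1/K$. For $\alpha>2$, (S1) also gives $\mathbb ES_j^2\le C$.

## 3 Separating Heavy-Tailed Sources via Truncation

**Theorem 3.1.** *Let $\varepsilon,\beta\in(0,1/2)$ and suppose Assumption 2.1 holds. Algorithm 1 uses*
$$n=\tilde O\!\left(d^{\max(1,\alpha/4)}+\frac d{\varepsilon^{\min(\alpha,2)}}\right)$$
*samples. With probability at least $1-\beta$, it runs in time $\tilde O(nd^2)$ and returns at most $d$ vectors, among which every heavy source $i$ has a vector $\hat a$ with $\sin(A^{-1}\hat a,e_i)\le\varepsilon$.*

If all sources are heavy, the outputs are in bijection with the columns of $A$. The error measure is invariant under linear changes of the observations. For orthogonal $A$ it is the usual angular error.

**Pseudocode.** Let $\tau=L\max(d^{1/\alpha},d^{1/4})$ and $\psi(y)=\min(1,\max(0,y-1))$. Set
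$$(\delta,\gamma,T)=\begin{cases}(\varepsilon/L,\ 1/L,\ L^3\tau),&\alpha>2,\\ (1/2,\ \varepsilon/L,\ L^2\tau/\varepsilon),&\alpha\le2.\end{cases}$$

> **Algorithm 1: Heavy-Tailed ICA**
>
> 1. Compute the whitening matrix $M$ of Lemma 3.2.
> 2. Draw $n_1=\lceil LT^\alpha\rceil$ fresh samples $X^{(k)}$. Let $\hat\mu=\min_kX^{(k)\top}MX^{(k)}$ if $\alpha>2$, and $\hat\mu=0$ otherwise. Write
> $$\Gamma_{kl}=X^{(k)\top}MX^{(l)}-\hat\mu\mathbf 1\{k=l\}.$$
> 3. Call sample $k$ a *seed* if $\Gamma_{kk}\ge T^2$. For seeds $k,l$, compute
> $$\Delta_{kl}=\max\big(0,\,1-\Gamma_{kl}^2/(\Gamma_{kk}\Gamma_{ll})\big)^{1/2}.$$
> Call seed $k$ *popular* if $\Delta_{kl}\le\gamma$ for at least $L/\ell$ other seeds $l$.
> 4. Keep a maximal set of popular seeds with pairwise $\Delta_{kl}\ge1/4$. If $\alpha\le2$, return them. Otherwise, initialize a vector $a=X^{(k)}/\sqrt{\Gamma_{kk}}$ for each kept seed.
> 5. For $s=0,\dots,\ell$, let $\theta=\max(2^{-s}\tau,L)$ and draw $n_2=\lceil L^5\tau^\alpha+L^{\alpha+3}d/\varepsilon^2\rceil$ fresh samples. With $\hat{\mathbb E}$ denoting their average, update each $a$ by
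> $$f(x)=\psi\Big(\frac{a^\top Mx}\theta\Big)\Big[1-\psi\Big(\frac{x^\top Mx-\hat\mu}{L\tau^2}\Big)\Big],\qquad a\leftarrow\frac{\hat{\mathbb E}[Xf(X)]}{\hat{\mathbb E}[f(X)]^{1-1/\alpha}}.$$
> Discard $a$ if the denominator is zero.
> 6. Return the vectors $a$.

### 3.1 Technical Overview

The first factor of $f$ selects observations in which the target source appears to exceed $\theta$. The second factor truncates the data to a ball. The analysis has four parts.

- Section 3.2 finds an inner product in which the columns of $A$ are nearly orthonormal (Lemma 3.2).
- Section 3.3 shows that $\Gamma$ is close to the Gram matrix of the large coordinates alone (Lemma 3.3).
- Section 3.4 obtains one seed for each heavy source (Lemma 3.4).
- Section 3.5 shows that each round allows the threshold to be halved, and that the error then contracts (Lemma 3.6).

### 3.2 Whitening

**Lemma 3.2.** *From $O(d\ell^4/\delta^2)$ samples, in time $O(d^2)$ per sample, we can compute a positive definite $M$ such that w.h.p.*
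$$\|\Lambda A^\top MA\Lambda-I\|\le\delta.$$
*Here $\Lambda$ is a deterministic diagonal matrix with entries in $[1,C]$.*

The proof is in Appendix B.1. From now on we fix such an $M$ and replace $(A,S)$ by $(A\Lambda,\Lambda^{-1}S)$. This changes the tail constants and all sines by constant factors, and (S2) is not needed again. We may thus assume that
$$G:=A^\top MA\quad\text{satisfies}\quad\|G-I\|\le\delta.$$

### 3.3 The Thin Shell

Write $S=B+R$, where $B_j=S_j\mathbf 1\{|S_j|>\tau\}$.

**Lemma 3.3.** *We have $\Pr[B=0]\ge0.9$. Moreover, the following hold w.h.p.*

1. *$B$ has at most $\ell$ nonzero coordinates.*
2. *If $\alpha\le2$, then $\|R\|\lesssim\tau$.*
3. *If $\alpha>2$, then $\|R\|\lesssim\sqrt d+\tau$ and $\|GR\|_\alpha\lesssim\tau$. With $\mu=\sum_jG_{jj}\mathbb ER_j^2\le Cd$,*
$$|S^\top GS-\mu-B^\top GB|\lesssim\tau^2+\tau\|B\|.$$
4. *For an independent copy $S'=B'+R'$,*
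$$|S^\top GS'-B^\top GB'|\lesssim\tau^2+\tau\|B\|+\tau\|B'\|.$$

We call a sample *typical* if it satisfies items 1–3. The proof is in Appendix B.2.

### 3.4 Finding Seeds

**Lemma 3.4.** *W.h.p. there are $\tilde O(d)$ seeds, at most $d$ of them are kept, and $|\hat\mu-\mu|\lesssim\tau^2$ if $\alpha>2$. Moreover, every heavy source $i$ has a kept seed $k$ with the following property.*

1. *If $\alpha\le2$, then $\sin(S^{(k)},e_i)\le4\varepsilon/L$.*
2. *If $\alpha>2$, then for some sign $\sigma$ the vector $w=GS^{(k)}/\sqrt{\Gamma_{kk}}$ satisfies $\|w-\sigma e_i\|_\alpha\lesssim1/L$ and $\|w-\sigma e_i\|\lesssim\tau/L^2$.*

Some seeds mix several sources. They are not popular, because two given sources are rarely large together. The proof is in Appendix B.3.

### 3.5 Descending the Tail

Let $\alpha>2$ and fix a heavy source $i$. We represent $a$ by $w=GA^{-1}a$, so that $a^\top MX=w^\top S$.

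**Definition 3.5.** A vector $w$ is *$\theta$-good* if $1/\ell\le w_i\le\ell$ and its relative error $u=w_{-i}/w_i$ satisfies
$$\|u\|_\alpha\le L^{-1/2},\qquad\|u\|\le\theta L^{-1/2}.$$

The Euclidean error of a good vector may be polynomially large.

**Lemma 3.6.** *Suppose $|\hat\mu-\mu|\lesssim\tau^2$. Let $L\le\theta\le\tau$, and let $w$ be $\theta$-good. W.h.p., one round with threshold $\theta$ produces a $\max(\theta/2,L)$-good vector $w^+$. If $\theta=L$, its relative error also satisfies*
$$\|u^+\|\le\tfrac12\|u\|+\varepsilon/\sqrt L.$$

The proof is in Appendix B.4.

### 3.6 Proof of Theorem 3.1

For $\alpha\le2$, accuracy follows from Lemmas 3.2 and 3.4.

Let $\alpha>2$ and fix a heavy source $i$. By changing the sign of column $i$, assume $\sigma=1$ in Lemma 3.4. Its seed then gives a $\tau$-good vector. Each round uses fresh samples, so Lemma 3.6 applies inductively.

The threshold reaches $L$ within $\lceil\log_2\tau\rceil\le\ell/2$ rounds, and at that point $\|u\|\le\sqrt L$. After the remaining rounds,
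$$\|u\|\le2^{-\ell/2}\sqrt L+2\varepsilon/\sqrt L\le3\varepsilon/\sqrt L.$$
Since $A^{-1}a=G^{-1}w$, we get $\sin(A^{-1}a,e_i)\le\|u\|+2\delta\le5\varepsilon/\sqrt L$. Undoing the rescaling by $\Lambda$ costs a constant factor. A union bound covers all sources and rounds.

The number of samples is $O(d\ell^4/\delta^2+n_1)$, plus $O(\ell n_2)$ when $\alpha>2$. This is the claimed bound. Each sample costs $O(d^2)$ operations, and comparing the $\tilde O(d)$ seeds costs $\tilde O(d^3)$. ∎

## 4 Lower Bounds

We now show that the exponent of $d$ in Theorem 3.1 is tight. Asymptotic notation in this section refers to $d\to\infty$.

### 4.1 Linearly Many Samples Are Necessary

**Proposition 4.1.** *Let $A$ be a uniformly random orthogonal matrix and let $n\le d/2$. For any source laws, and any estimator returning at most $d$ vectors, with probability $1-o(1)$ some column of $A$ has sine distance greater than $1/2$ from every output.*

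The proof is in Appendix C.1. Taking all sources heavy shows that Theorem 3.1 is optimal in $d$, up to logarithms, for $\alpha\le4$.

### 4.2 A Low-Degree Lower Bound

Let $\nu$ be a law on $\mathbb R$. Under $\mathbb P_\nu$, we draw a uniform unit vector $v$ and then $n$ samples $sv+(I-vv^\top)g$, with $s\sim\nu$ and $g\sim\mathcal N(0,I)$ independent. This is ICA with orthogonal mixing, one source of law $\nu$, and $d-1$ Gaussian sources. Under $\mathbb Q$, the $n$ samples are standard Gaussian.

If $\nu$ is heavy, recovery implies testing. Indeed, a unit vector $\hat a$ with $\sin(\hat a,v)\le1/2$ has $\Pr[|\hat a^\top X|>t]\ge ct^{-\alpha}$ for $t\geq 1$. For a large constant $t$, this is more than twice the Gaussian value. We can check all $d$ outputs with $O(\log d)$ further samples.

The degree-$D$ advantage is
$$\mathrm{Adv}_D(\mathbb P,\mathbb Q)=\sup_{\deg F\le D}\frac{\mathbb E_{\mathbb P}F}{(\mathbb E_{\mathbb Q}F^2)^{1/2}}.$$
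If it is $1+o(1)$, the two means of any degree-$D$ polynomial differ by $o(1)$ standard deviations under $\mathbb Q$. This is standard evidence of computational hardness [Hop18, KWB22], though it is not a lower bound against all efficient algorithms. High-degree polynomials need not be integrable under $\mathbb P_\nu$, so we first remove an event of vanishing probability.

**Theorem 4.2.** *Let $\alpha>4$, and let $\nu$ satisfy (S1). Suppose its moments of orders $1,\dots,r-1$ equal those of $\mathcal N(0,1)$, where $r-1<\alpha$. Fix $\eta>0$ and let*
$$1\le n\le d^{\min(\alpha/4,\,r/2)-\eta}.$$
*Then there is a law $\mathbb P'$ with $d_{\rm TV}(\mathbb P',\mathbb P_\nu)=o(1)$ and $\mathrm{Adv}_D(\mathbb P',\mathbb Q)=1+o(1)$ for $D=\lfloor d^{\eta/\alpha}\rfloor$. Moreover, for every $\alpha>4$ there is a heavy $\nu$ with a density, with $K=K(\alpha)$, that satisfies the hypotheses with $r=\lceil\alpha\rceil$.*

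The proof is in Appendix C.2. The last statement gives the exponent $\alpha/4$ for all $\alpha>4$. Every symmetric law of unit variance satisfying (S1) admits $r=4$. So for $4<\alpha\le8$, the exponent $\alpha/4$ holds for each such law, including the standardized Student law.

## 5 Conclusion & Future Work

For power-law sources, polynomial-time ICA needs only nearly linearly many samples up to tail index four. Beyond that index the exponent is $\alpha/4$, with a matching low-degree lower bound.

Two extensions remain open. When the sources have different indices, all above two, our algorithm recovers only those of the smallest index. It would be useful to recover every source at the rate given by its own index. Also, the hard instance in Theorem 4.2 contains Gaussian sources, and we have not proved the same lower bound under the promise that all sources are heavy.

## A Deferred Preliminaries

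Besides the scalar Hoeffding and Bernstein inequalities, we use three results. Let $x\ge1$.

**Theorem A.1 (Vector Bernstein; [Pin94]).** *Let $q\in[2,\infty)$. Let $Y_k$ be independent centered vectors with $\|Y_k\|_q\le b$ and $\sum_k\mathbb E\|Y_k\|_q^2\le V$. Then $\|\sum_kY_k\|_q\le C_q(\sqrt{Vx}+bx)$ with probability at least $1-2e^{-x}$.*

**Theorem A.2 (Hanson–Wright; [RV13]).** *For a uniform sign vector $\sigma$ and a fixed matrix $W$, we have $|\sigma^\top W\sigma-\operatorname{tr}W|\le Cx\|W\|_F$ with probability at least $1-2e^{-x}$.*

**Theorem A.3 (Matrix Chernoff; [Tro12]).** *Take $N$ i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $b$. For $\zeta\in(0,1)$, their average is within $\zeta$ of $I$ in operator norm with probability at least $1-2de^{-N\zeta^2/(3b)}$.*

## B Omitted Proofs from Section 3

### B.1 Proof of Lemma 3.2

**Choice of Scale.** Define $U(x)=1$ if $\alpha>2$, $U(x)=\log(ex)$ if $\alpha=2$, and $U(x)=x^{2-\alpha}$ if $\alpha<2$. For all $x$ above a constant $x_0\ge1$,
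$$cU(x)\le\mathbb E[S_j^2\mathbf 1\{|S_j|\le x\}]\le\mathbb E\min(S_j^2,x^2)\le CU(x).\tag{1}$$
The upper bound follows by integrating (S1). For $\alpha>2$, the lower bound follows from $\Pr[1\le|S_j|\le x]\ge1/(2K)$. For $\alpha\le2$, it follows by integrating $\Pr[t<|S_j|\le x]\ge t^{-\alpha}/(2K)$ against $2t\,dt$ over $1\le t\le cx$.

Choose $\rho\ge x_0$ with $\rho^2/U(\rho)=C'd$, for a large constant $C'$. By Markov's inequality and (1),
$$\Pr[\|S_{-j}\|>\rho]\le\sum_{j'}\mathbb E\min(1,S_{j'}^2/\rho^2)\le\tfrac12.$$
Let $\lambda=C''d$, with $C''$ large. Restricting to $|S_j|\le\rho$ and $\|S_{-j}\|\le\rho$, and using independence, gives
$$\lambda\,\mathbb E\frac{S_j^2}{(1+\|S\|^2/\rho^2)^2}\ge\frac{c\lambda U(\rho)}{18}\ge\rho^2.\tag{2}$$

**Algorithm.** Let $J=\lceil C\ell\rceil$ and $\zeta=\delta/(20J)$. Use fresh batches of size $n_0=\lceil C\lambda\ell/\zeta^2\rceil$. Start from $\hat\Sigma_0=\sum_kX^{(k)}X^{(k)\top}$ and iterate
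$$\hat\Sigma_{s+1}=\frac12\hat\Sigma_s+\frac\lambda2\,\hat{\mathbb E}\frac{XX^\top}{1+X^\top\hat\Sigma_s^{-1}X}.$$
Return $M=\rho^2\hat\Sigma_J^{-1}$. The matrices $\Sigma_s=A^{-1}\hat\Sigma_sA^{-\top}$ follow the same recursion with $S$ in place of $X$.

**Population Iteration.** Put
$$F(\Sigma)=\lambda\,\mathbb E\frac{SS^\top}{1+S^\top\Sigma^{-1}S},\qquad\Phi(\Sigma)=\frac{\Sigma+F(\Sigma)}2.$$
Both maps are continuous and monotone in the semidefinite order, and $\Phi(y\Sigma)\preceq y\Phi(\Sigma)$ for $y\ge1$. By symmetry of the sources, both preserve diagonal matrices.

By (2), $F(\rho^2I)\succeq\rho^2I$. By (1), $F(x^2I)\preceq C\lambda U(x)I$, and this is at most $x^2I$ when $x$ is a large constant multiple of $\rho$. Iterating $F$ from $\rho^2I$ therefore converges to a diagonal fixed point $\Sigma_*$ with $\rho^2I\preceq\Sigma_*\preceq C\rho^2I$.

Let $Q=S^\top\Sigma_*^{-1}S\le\|S\|^2/\rho^2$. For $y\ge1$, using $y/(y+Q)\ge1/(1+Q)$ and (2),
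$$\big(y\Sigma_*-F(y\Sigma_*)\big)_{jj}=\lambda\,\mathbb E\frac{y(y-1)S_j^2}{(1+Q)(y+Q)}\ge(y-1)\rho^2.$$
Consequently,
$$\Phi(y\Sigma_*)\preceq\big(1+(1-c)(y-1)\big)\Sigma_*.\tag{3}$$

**Empirical Iteration.** The matrix $\lambda\Sigma_*^{-1/2}SS^\top\Sigma_*^{-1/2}/(1+Q)$ has mean $I$ and norm at most $\lambda$. Theorem A.3 gives $\Sigma_0\succeq(n_0/2\lambda)\Sigma_*\succeq\Sigma_*$ w.h.p. By (S1), w.h.p. all source values in the first batch are at most $e^\ell$ in absolute value, so $\Sigma_0\preceq e^{3\ell}\Sigma_*$. Monotonicity and (3) now give
$$\Sigma_*\preceq\Phi^J(\Sigma_0)\preceq(1+\delta/10)\Sigma_*.$$

Given $\Sigma_s$, the matrix $\Sigma_{s+1}$ is an average of i.i.d. positive semidefinite matrices with mean $\Phi(\Sigma_s)$. Each is at most $\frac{1+\lambda}2\Sigma_s\preceq(1+\lambda)\Phi(\Sigma_s)$. By Theorem A.3, w.h.p.
$$e^{-2\zeta}\Phi(\Sigma_s)\preceq\Sigma_{s+1}\preceq e^{2\zeta}\Phi(\Sigma_s).$$
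Monotonicity and $\Phi(y\Sigma)\preceq y\Phi(\Sigma)$ show by induction that $\Sigma_J$ is within a factor $e^{2J\zeta}=e^{\delta/10}$ of $\Phi^J(\Sigma_0)$. Hence $e^{-\delta/5}\Sigma_*\preceq\Sigma_J\preceq e^{\delta/5}\Sigma_*$. The lemma follows with $\Lambda=\Sigma_*^{1/2}/\rho$. ∎

### B.2 Proof of Lemma 3.3

We have $\sum_j\Pr[|S_j|>\tau]\le KL^{-\alpha}\le0.1$. Thus $\Pr[B=0]\ge0.9$, and item 1 fails with probability at most $0.1^\ell$.

For fixed $q>0$, integrating (S1) gives $\mathbb E|R_j|^q\lesssim\max(1,\tau^{q-\alpha})$. The terms $|R_j|^q$ are independent and lie in $[0,\tau^q]$. Since $d\le\tau^\alpha$, Bernstein's inequality gives
$$\mathbb E\|R\|_q^q\lesssim d+\tau^q,\qquad\text{and w.h.p.}\quad\|R\|_q^q\lesssim d+\tau^q.\tag{4}$$
If $\alpha\le2$, then $d\le\tau^2$, so $q=2$ gives item 2. Item 4 then follows from Cauchy–Schwarz.

Let $\alpha>2$. From (4) and $d\le\min(\tau^\alpha,\tau^4)$ we obtain
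$$\|R\|\lesssim\sqrt d+\tau,\qquad\|R\|_\alpha\lesssim\tau,\qquad\|R\|_4\lesssim\tau.$$
The diagonal sum $\sum_jG_{jj}R_j^2$ has mean $\mu$, terms at most $2\tau^2$, and variance $\lesssim\tau^4$ by (4). So w.h.p. its distance from $\mu$ is $\lesssim\tau^2$.

For the remaining terms, condition on $B,B'$ and on the absolute values of the entries of $R,R'$. The signs of these entries are independent and uniform. Let $H$ be the entrywise square of $G$, and let $y,y'$ be the entrywise squares of $R,R'$. The row and column sums of $H$ are at most $4$. Hence $H$ has operator norm at most $4$ with respect to every $q$-norm, $q\ge1$.

By Hoeffding's inequality, w.h.p. $(GR)_j^2\lesssim(Hy)_j$ for all $j$. Therefore
$$\|GR\|_\alpha^2\lesssim\|Hy\|_{\alpha/2}\le4\|R\|_\alpha^2\lesssim\tau^2.$$
Hoeffding's inequality also gives $|B^\top GR|\lesssim\tau\|B\|$, and likewise for $B^\top GR'$ and $B'^\top GR$.

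Finally, the off-diagonal part of $R^\top GR$ and the term $R^\top GR'$ are centered quadratic forms in the signs. Their squared Frobenius norms are at most $y^\top Hy\le4\|R\|_4^4$ and $y^\top Hy'\le4\|R\|_4^2\|R'\|_4^2$. By Theorem A.2, both forms are $\lesssim\tau^2$ in absolute value w.h.p. Expanding $S=B+R$ proves items 3 and 4. ∎

### B.3 Proof of Lemma 3.4

Assume the conclusions of Lemma 3.3 for all samples and all pairs in the batch.

**The Gram Matrix.** Let $\alpha>2$. By item 3 and $B^\top GB\ge\|B\|^2/2$, every sample satisfies $\mu-S^\top GS\lesssim\tau^2$. W.h.p. some sample has $B=0$. Hence $|\hat\mu-\mu|\lesssim\tau^2$. For every $\alpha$ and all $k,l$, including $k=l$, we now have
$$|\Gamma_{kl}-B^{(k)\top}GB^{(l)}|\lesssim\tau^2+\tau\|B^{(k)}\|+\tau\|B^{(l)}\|.\tag{5}$$

Since $T\ge L^2\tau$, every seed has $\|B\|\ge T/2$, and every sample with $\|B\|\ge2T$ is a seed. In particular, a seed has a coordinate of size at least $T/(2\sqrt\ell)$. By (S1) and Bernstein's inequality, w.h.p. the number of seeds is $\lesssim dn_1T^{-\alpha}\le2dL$.

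For seeds $k,l$, compare $\Delta_{kl}$ with the sine between $B^{(k)}$ and $B^{(l)}$ in the inner product $G$.

- If $\alpha>2$, then by (5) their squares differ by $\lesssim\tau/T=\gamma^2/L$.
- If $\alpha\le2$, then $\Delta_{kl}$ is exactly the $G$-sine between $S^{(k)}$ and $S^{(l)}$. By item 2 of Lemma 3.3, the two sines differ by $\lesssim\tau/T=\gamma/L$.

The $G$-sine and the Euclidean sine agree up to a factor $\sqrt3$. In both cases,
$$\tfrac12\sin(B^{(k)},B^{(l)})-\tfrac\gamma2\le\Delta_{kl}\le2\sin(B^{(k)},B^{(l)})+\tfrac\gamma2.\tag{6}$$

**Heavy Sources Have Popular Seeds.** Let $i$ be heavy. The number of samples with $|S_i|>2T$ and $B_{-i}=0$ is binomial with mean at least $cL$. W.h.p. it exceeds $L/\ell+1$. These samples are seeds with parallel vectors $B$, so they are popular by (6).

**Popular Seeds Lie Near an Axis.** For each pair $j\ne j'$, w.h.p. the number of samples with
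$$|S_j|\ge T/(4\sqrt\ell)\quad\text{and}\quad|S_{j'}|>\tau\tag{7}$$
is $\lesssim1+n_1T^{-\alpha}\tau^{-\alpha}\lesssim1+L^{1-\alpha}$.

Suppose seed $k$ has $\sin(B^{(k)},e_j)>3\gamma$ for all $j$, and let $\Delta_{kl}\le\gamma$. By (6), $\sin(B^{(k)},B^{(l)})\le3\gamma$. The two supports must share at least two coordinates. Indeed, if their intersection were contained in $\{j\}$, we would have $\sin(B^{(k)},B^{(l)})\ge\sin(B^{(k)},e_j)$.

Moreover, the restriction of $B^{(l)}$ to the support of $B^{(k)}$ has norm at least $T/4$. So sample $l$ satisfies (7) for some pair in that support. There are at most $\ell^2$ such pairs, and hence fewer than $L/\ell$ such seeds $l$. Thus $k$ is not popular.

Every popular seed therefore has $B$ within sine distance $3\gamma$ of an axis. By (6), two popular seeds have $\Delta_{kl}<1/4$ exactly when their axes coincide. Step 4 keeps exactly one seed for each axis that has a popular seed. This gives at most $d$ seeds, including one for each heavy source.

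**Accuracy.** Let $k$ be the kept seed for $i$. If $\alpha\le2$, then $\|R^{(k)}\|/\|B^{(k)}\|\lesssim\gamma/L$, so $\sin(S^{(k)},e_i)\le4\gamma$.

If $\alpha>2$, then (5) and $\delta,\gamma\le1/L$ give $\|GB^{(k)}/\sqrt{\Gamma_{kk}}-\sigma e_i\|\lesssim1/L$ for some sign $\sigma$. By Lemma 3.3, the remainder $GR^{(k)}/\sqrt{\Gamma_{kk}}$ has $\alpha$-norm $\lesssim L^{-3}$ and Euclidean norm $\lesssim(\sqrt d+\tau)/T$. The claim follows from $\|\cdot\|_\alpha\le\|\cdot\|$, $\sqrt d\le\tau^2$ and $\tau\ge L$. ∎

### B.4 Proof of Lemma 3.6

We first record a tail bound of Fuk–Nagaev type.

**Lemma B.1.** *Let $\alpha>2$. For any vector $u$ and any positive $x\ge\ell\|u\|$,*
$$\Pr[|u^\top S|>x]\lesssim(\|u\|_\alpha/x)^\alpha+e^{-\ell}.$$
*For any unit vector $z$ and any event $E$,*
$$\mathbb E[|z^\top S|\mathbf 1_E]\lesssim\Pr[E]^{1-1/\alpha}+e^{-\ell/2}.$$

*Proof.* By (S1), the probability that some $|u_jS_j|$ exceeds $x/\ell$ is at most $K(\ell\|u\|_\alpha/x)^\alpha$. The terms truncated at $x/\ell$ are independent and symmetric, with total variance at most $C\|u\|^2\le Cx^2/\ell^2$. By Bernstein's inequality, their sum exceeds $x$ in absolute value with probability at most $2e^{-\ell}$.

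Combining this with Chebyshev's inequality gives $\Pr[|z^\top S|>x]\lesssim x^{-\alpha}+\min(e^{-\ell},x^{-2})$ for all $x>0$; the bound is trivial for $x\le\ell$. Integrating $\min(\Pr[E],\Pr[|z^\top S|>x])$ over $x$ gives the second claim. ∎

*Proof of Lemma 3.6.* Put $t=\theta/w_i\in[\theta/\ell,\theta\ell]$ and $\xi=u^\top S$. Note that $\xi$ is independent of $S_i$. In source coordinates, the weight is
$$f(S)=\psi\Big(\frac{S_i+\xi}t\Big)\Big[1-\psi\Big(\frac{S^\top GS-\hat\mu}{L\tau^2}\Big)\Big].$$
Let $p=\mathbb Ef(S)$ and $m=\mathbb E[Sf(S)]$, with empirical versions $\hat p$ and $\hat m$. Then $w^+=G\hat m/\hat p^{1-1/\alpha}$.

Let $E=\{|\xi|>t/2\}$. Since $w$ is good, $t/2\ge\ell\|u\|$. Lemma B.1 gives
$$\Pr[E]\lesssim\|u\|_\alpha^\alpha t^{-\alpha}+e^{-\ell},\qquad\text{and hence}\qquad\Pr[E]\le t^{-\alpha}/\ell.\tag{8}$$

**Signal.** We claim that
$$ct^{-\alpha}\le p\le Ct^{-\alpha},\qquad ct^{1-\alpha}\le m_i\le Ct^{1-\alpha}.\tag{9}$$
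By (8) and independence, $E$ contributes at most $Ct^{-\alpha}/\ell$ in absolute value to either quantity. Outside $E$, a positive weight forces $S_i>t/2$. The upper bounds now follow from (S1).

For the lower bounds, heaviness, symmetry and (S1) give $\Pr[3t<S_i\le Ct]\ge ct^{-\alpha}$ for a suitable $C$. The event $E^c\cap\{B_{-i}=0\}$ is independent of $S_i$ and has probability at least $1/2$. On the intersection of these events, $\|B\|\le Ct\lesssim\tau$. If the sample is also typical, then $S^\top GS-\hat\mu\le L\tau^2$ and $S_i+\xi\ge2t$, so $f(S)=1$. Atypical samples have negligible probability, and (9) follows.

**Bias.** Let $\tilde S=S_ie_i-S_{-i}$, which has the same law as $S$. For a unit vector $z$ with $z_i=0$,
$$z^\top m=\tfrac12\,\mathbb E\big[z^\top S\,\big(f(S)-f(\tilde S)\big)\big].$$
The reflection changes $\xi$ to $-\xi$. It changes $S^\top GS$ by $4S_i\,g^\top S$, where $g=(Ge_i)_{-i}$ has norm at most $\delta$. Since $\psi$ is $1$-Lipschitz with values in $[0,1]$, and $L\tau^2\ge1$,
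$$|f(S)-f(\tilde S)|\le\mathbf 1_E+\mathbf 1\{S_i>t/2\}\Big(\frac{2|\xi|}t+4|S_i|\,|g^\top S|\Big).$$
For the first term we use Lemma B.1 and (8). For the others we use the independence of $S_i$ and $S_{-i}$, followed by Cauchy–Schwarz. This gives
$$|z^\top m|\lesssim t^{1-\alpha}\|u\|_\alpha^{\alpha-1}+e^{-\ell/2}+t^{-1-\alpha}\|u\|+t^{1-\alpha}\delta.$$
The term $e^{-\ell/2}$ is dominated by the last one. Taking the supremum over $z$,
$$\|m_{-i}\|\lesssim t^{1-\alpha}b,\qquad b:=\delta+\|u\|/\theta^2+\|u\|_\alpha^{\alpha-1}.\tag{10}$$
Goodness, $\theta\ge L$ and $\alpha>2$ imply $b\le3L^{-1/2-c}$.

**Sampling Error.** Whenever $f(S)>0$, we have $\|S\|^2\le2(\hat\mu+2L\tau^2)\lesssim L^3d$, because $\tau^2\le L^2d$. If the sample is also typical, item 3 of Lemma 3.3 gives $\|B\|\lesssim\sqrt L\,\tau$. In that case
$$\|GS\|_\alpha\le2\|B\|+\|GR\|_\alpha\lesssim\sqrt L\,\tau.$$

We have $\mathbb Ef^2\le p$ and $n_2p\ge L^4$, so w.h.p. $p/2\le\hat p\le2p$. Apply Theorem A.1, after centering, to the vectors $GSf(S)\mathbf 1\{S\text{ typical}\}$ with $q=2$ and $q=\alpha$. W.h.p. all samples are typical. The indicator changes the mean negligibly, since $\|GSf(S)\|^2\lesssim L^3d$ always. Using (9), we obtain w.h.p.
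$$\frac{\|G(\hat m-m)\|}{t^{1-\alpha}}\lesssim\kappa:=\sqrt{\frac{L^3d\,\theta^{\alpha-2}}{n_2}},\qquad\frac{\|G(\hat m-m)\|_\alpha}{t^{1-\alpha}}\lesssim\sqrt{\frac{L\tau^2\theta^{\alpha-2}}{n_2}}\le L^{-2}.\tag{11}$$

**The New Vector.** By (9), (10) and $\|G-I\|\le\delta$, we have $\|Gm-m_ie_i\|\lesssim t^{1-\alpha}b$. The $\alpha$-norm bound in (11) also controls the sampling error in coordinate $i$. So both $(G\hat m)_i$ and $\hat p^{1-1/\alpha}$ lie in $[ct^{1-\alpha},Ct^{1-\alpha}]$. Thus $w_i^+\in[c,C]\subset[1/\ell,\ell]$, and
$$\|u^+\|_\alpha\lesssim b+L^{-2},\qquad\|u^+\|\lesssim b+\kappa.\tag{12}$$
The first bound gives $\|u^+\|_\alpha\le L^{-1/2}$.

For the second, note that $d\,\theta^{\alpha-4}\le\tau^\alpha$. For $\alpha\le4$ this follows from $d\le\tau^\alpha$. For $\alpha>4$ it follows from $d\le\tau^4$ and $\theta\le\tau$. Since $n_2\ge L^5\tau^\alpha$, we get $\kappa\le\theta/L$. Hence $\|u^+\|\lesssim\theta/L$, and so $\|u^+\|\le(\theta/2)L^{-1/2}$. This proves that $w^+$ is good.

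Finally, let $\theta=L$. Then $\kappa\le\varepsilon/L$, because $n_2\ge L^{\alpha+3}d/\varepsilon^2$. Using $\|u\|_\alpha\le\min(\|u\|,L^{-1/2})$, we also have
$$b\le\varepsilon/L+\big(L^{-2}+L^{-(\alpha-2)/2}\big)\|u\|.$$
Substituting in (12) gives $\|u^+\|\le\frac12\|u\|+\varepsilon/\sqrt L$. ∎

## C Omitted Proofs from Section 4

### C.1 Proof of Proposition 4.1

Reveal the source vectors to the estimator, and let $V$ be their span. Since $\dim V\le d/2$, some $e_i$ has a projection onto $V$ of norm at most $1/\sqrt2$.

The observations determine $A$ only on $V$. Given this information, the component of $Ae_i$ in $(AV)^\perp$ is uniform on a sphere of radius at most $1$, in a space of dimension at least $d/2$. With probability $1-o(1)$, its inner product with each of the normalized outputs is $o(1)$. Every output then has absolute cosine at most $1/\sqrt2+o(1)<\sqrt3/2$ with $Ae_i$. ∎

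### C.2 Proof of Theorem 4.2

**Conditioning.** Put $T_0=d^{1/4-\eta/(2\alpha)}$. Since $n\ge1$ forces $\eta\le\alpha/4$, we have $T_0\to\infty$. Let $\nu'$ be $\nu$ conditioned on $|s|\le T_0$, and let $\mathbb P'=\mathbb P_{\nu'}$. Then
$$d_{\rm TV}(\mathbb P',\mathbb P_\nu)\le nKT_0^{-\alpha}\le Kd^{-\eta/2}.$$

**Hermite Expansion.** Let $H_j$ be the orthonormal Hermite polynomials, and put $h_j=\mathbb E_{\nu'}H_j$. For fixed $v$, the degree-$j$ Hermite component of the law of one sample is $h_jH_j(v^\top X)$. Under the Gaussian law,
$$\mathbb E[H_j(v^\top X)H_{j'}(v'^\top X)]=\mathbf 1\{j=j'\}\,(v^\top v')^j.$$
With $v,v'$ independent and uniform, Parseval's identity gives, as in [MW21],
$$\mathrm{Adv}_D^2=\sum_{k=0}^D\mathbb E(v^\top v')^k\sum_{j_1+\dots+j_n=k}\ \prod_{l=1}^nh_{j_l}^2.$$
Let $x=\sqrt{D/d}$. The odd moments of $v^\top v'$ vanish, and the even ones satisfy $\mathbb E(v^\top v')^k\le(k/d)^{k/2}\le x^k$. Therefore
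$$1\le\mathrm{Adv}_D^2\le\Big(1+\sum_{j=1}^Dh_j^2x^j\Big)^n.\tag{13}$$

**The Coefficients.** For standard normal $g$, we have $\sqrt{j!}\,H_j(s)=\mathbb E(s+\sqrt{-1}\,g)^j$. Hence
$$|H_j(s)|\le\frac{(|s|+\sqrt j)^j}{\sqrt{j!}}\le4^j\max(1,|s|)^j.$$
For $1\le j<r$, moment matching gives $\mathbb E_\nu H_j=0$. Since $j<\alpha$, integrating the tail beyond $T_0$ yields $|h_j|\le CT_0^{j-\alpha}$. For $j\ge r$, the bound $\mathbb E_{\nu'}\max(1,|s|)^\alpha\le C\log d$ yields
$$|h_j|\le C4^j\max(1,T_0^{j-\alpha})\log d.$$
As $T_0^2x\le d^{-\eta/(2\alpha)}\to0$, summing the geometric series gives
$$\sum_{j=1}^Dh_j^2x^j\le C\log^2d\,\Big(\sum_{j\ge r}(16x)^j+T_0^{-2\alpha}\sum_{j\ge1}(16T_0^2x)^j\Big)\le C\big(x^r+T_0^{-2\alpha}\big)\log^2d.$$
We have $nT_0^{-2\alpha}\le d^{-\eta/2}$. Since $r<\alpha+1\le3\alpha/2$, we also have $nx^r\le d^{-\eta}D^{r/2}\le d^{-\eta/4}$. So the right side of (13) is $1+o(1)$.

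**A Moment-Matching Law.** Let $\pi$ be the symmetric Pareto density with tail $t^{-\alpha}$ for $t\ge1$, and let $\varphi$ be the standard normal density. The Gram matrix of the monomials on $[-1,1]$ is invertible. Hence there is a polynomial $q$ of degree less than $\alpha$ with
$$\int_{-1}^1s^jq(s)\,ds=\int s^j\big(\varphi(s)-\pi(s)\big)\,ds\qquad\text{for all integers }0\le j<\alpha.$$
For a small constant $p>0$, the function $(1-p)\varphi+p\pi+pq\mathbf 1_{[-1,1]}$ is nonnegative, because $\varphi$ is bounded below on $[-1,1]$. It integrates to one and has the Gaussian moments of all integer orders below $\alpha$. Its tail lies between $pt^{-\alpha}$ and $Ct^{-\alpha}$ for $t\ge1$. This is the required law. ∎
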